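# Batch Decommitment: Subpolynomial Iteration Bounds for Well-Scaled Power System Scheduling Problems

Claude

*Autonomous unpublished manuscript*

*Abstract*–**Tseng, Oren, Svoboda and Johnson proved that their unit decommitment method stops within $I$ iterations on a system of $I$ units. We meet the same stopping rule in asymptotically fewer iterations by switching off random batches. The model is theirs, without ramp or network limits. Let $N=\max\{IT^2,100\}$ for a horizon of $T$ hours. Call an instance well scaled if the unit capacities are integers, and if both the capacities and the ratio of the largest marginal fuel cost to the first steepest descent saving are at most $\exp(\log^{O(1)}N)$. On such instances $\exp(O(\sqrt{\log N\log\log N}))$ iterations suffice in expectation, each taking polylogarithmic expected time on polynomially many processors. Suppose instead that the units have a bounded ratio of maximum to minimum output, and capacities within a factor $N^{O(1)}$ of each other. Then $O(\log^9N)$ iterations suffice with high probability for all cost data, each using at most one hypergraph maximal independent set computation. All iterates are feasible, and the cost never rises by more than $1/N$ of the first saving. The gain is in parallel time, not in total work.**

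Keywords: Unit commitment, Unit decommitment, Parallel algorithms, Supermodularity.

## I Introduction

Feasible unit commitments often keep more generators on-line than the load justifies. Decommitment methods repair this by switching units off while preserving feasibility.

Li, Johnson and Svoboda [8] built a scheduling method on this idea, starting with all units on. Tseng, Oren, Svoboda and Johnson [12] start from any feasible schedule and apply the best decommitment of one unit in each iteration. Their main theorem says that no unit is selected twice, so that at most $I$ iterations occur. Tseng, Li and Oren [11] later gave a unified method with the same bound. We know of no sublinear bound. Recent guarantees for rounding a relaxation [10] concern the cost of the schedule, which is a different question.

A method that changes one unit at a time cannot improve the order of this bound. Take one hour, demand and reserve requirement $I$, and $I$ units with range $[1,2]$ and constant running cost. Then $\lfloor I/2\rfloor$ units must be switched off. Changing many units at once is not straightforward, since decommitments that are each profitable may together raise the cost or violate the reserve requirement.

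We give two randomized batch methods. Both end at a schedule that satisfies the stopping rule of [12] exactly.

- **General units (Theorem 7).** For integer capacities, the expected number of iterations is $\log(N\Lambda)\exp(O(\sqrt{\log N\log\log(N\Lambda)}))$, where $\Lambda$ is the numerical range defined in Section II. Each iteration takes expected parallel time polylogarithmic in $N\Lambda$. For well-scaled instances with $T\le I^{O(1)}$, this replaces $I$ by $I^{o(1)}$.
- **Units with positive minimum output (Theorem 12).** With high probability there are $O(\kappa^2\log(2\rho)\log^8N)$ iterations, where $\kappa$ is the largest ratio $p_i^{\max}/p_i^{\min}$ and $\rho$ is the largest ratio of two capacities. Each iteration computes at most one maximal independent set in a hypergraph. The bound does not depend on the costs. The test systems of [12] have $\kappa\le11$ and $\rho<6$.

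Several tools come from elsewhere. The monotonicity of decommitment costs is Lemma 2(v) of [12], and supermodularity of dispatch costs is also studied in [5]. Random prefixes go back to Karp, Upfal and Wigderson [6]. Our selection routine combines the threshold sampling of [2, 3] with Wolsey's covering analysis [13]. Section V adapts multiplicative price increases [9], the sample-and-prune argument [7], and the use of sampling to shrink hyperedges [1]. All statements are proved below, except for one quoted running time from [4].

Section II states the problem, and Section III breaks decommitments into elementary moves. Sections IV and V contain the two methods. Section VI discusses their limits, and Section VII concludes.

## II Problem formulation

We keep the notation of [12].

$u_{it}$ : on/off status of unit $i\le I$ in hour $t\le T$

$x_{i0}$ : initial up time (if positive) or down time (if negative)

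$t_i^{\rm on},t_i^{\rm off}$ : minimum up and down times

$p_i^{\min},p_i^{\max}$ : output limits, with $0\le p_i^{\min}\le p_i^{\max}$

$C_i(p)=a_{i0}+a_{i1}p+a_{i2}p^2$ : fuel cost, with nonnegative coefficients

$S_i(d)$ : start-up cost after $d$ hours off, an arbitrary tabulated function

$D_t,R_t$ : demand and spinning capacity requirement

Extend the row $u_i$ to the left by its $|x_{i0}|$ hours of history. A *run* is a maximal interval of constant status. The row is *admissible* if every on-run ending before hour $T$ lasts at least $t_i^{\rm on}$ hours, and every off-run ending before hour $T$ lasts at least $t_i^{\rm off}$ hours. Each such off-run of length $d$ costs $S_i(d)$.

Let $J_t$ be the set of on-line units in hour $t$. We may assume $R_t\ge D_t$. A schedule is *feasible* if its rows are admissible and
$$\sum_{i\in J_t}p_i^{\min}\le D_t,\qquad r_t:=\sum_{i\in J_t}p_i^{\max}-R_t\ge0\quad\text{for all }t.$$
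We start from a feasible $u^0$ and only switch units off, so the first inequality always holds.

### II.1 Economic dispatch

Let $f_t(J)$ be the least fuel cost of meeting $D_t$ with the units in $J$, and put $f_t(J)=\infty$ if their capacity is below $R_t$. The total cost $F(u)$ is $\sum_tf_t(J_t)$ plus the start-up costs.

For a price $\mu>0$, let $q_i(\mu)$ be the largest maximizer of $\mu p-C_i(p)$ on $[p_i^{\min},p_i^{\max}]$. Whenever $f_t(J)$ is finite,
$$f_t(J)=\sum_{i\in J}C_i(p_i^{\min})+\int_0^\infty\Big(D_t-\sum_{i\in J}q_i(\mu)\Big)_+d\mu.\tag{1}$$
Indeed, $C_i(p)-C_i(p_i^{\min})=\int_0^\infty(p-q_i(\mu))_+d\mu$, so every dispatch costs at least the right side of (1). Equality holds for the equal incremental cost dispatch, because the differences $p_i-q_i(\mu)$ then have a common sign for all but one $\mu$.

### II.2 Termination and parallel time

A feasible $u$ is *terminal* if no feasible $u'\le u$ that differs from it in one row is cheaper. This is the stopping rule of [12]. Let $\Delta$ be the largest saving obtainable from $u^0$ by decommitting one unit. If $\Delta=0$ there is nothing to do. Otherwise put
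$$N=\max\{IT^2,100\},\qquad \Lambda=\max\Big\{2,\ \max_ip_i^{\max},\ \max_iC_i'(p_i^{\max})/\Delta\Big\}.$$

An *iteration* evaluates the current schedule, chooses a batch of decommitments and applies it. Time is measured on a parallel random access machine with $N^{O(1)}$ processors, with unit cost for real arithmetic and random draws. All integrands below are piecewise linear with $N^{O(1)}$ pieces, so sorting and prefix sums evaluate the integrals in time $\log^{O(1)}N$. The single-unit problem of [12] is a shortest path problem and takes time $\log^{O(1)}N$ as well.

## III Decommitment by moves

A *move* $v=(j,W)$ consists of a unit $j$ and an interval $W\subseteq[1,T]$, its *window*. There are at most $N$ moves. The move is *available* at $u$ if:

- the set $H(v)$ of on-hours of $j$ in $W$ is nonempty; and
- switching $j$ off throughout $W$ gives an admissible row, in which $W$ is the part in $[1,T]$ of an off-run.

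Two available moves are *compatible* if their units differ, or if their windows are disjoint and nonadjacent and applying both gives an admissible row. A set $Z$ of available moves is compatible if all its pairs are. We write $u^Z$ for the result of applying $Z$, and $Z_t=\{v\in Z:t\in H(v)\}$.

The *saving* of $Z$ is $s(Z)=F(u)-F(u^Z)$, written $s_u(Z)$ when $u$ needs emphasis. An unavailable move has saving $-\infty$. A move inherits $q_v$ and $p_v^{\max}$ from its unit.

**Lemma 1** Let $u$ have admissible rows.

(i) If $Z$ is compatible, then $u^Z$ has admissible rows, and the changes in start-up cost caused by the moves of $Z$ add up.

(ii) Let $u'\le u$ have admissible rows. The off-runs of $u'$ that contain an on-hour of $u$, cut to $[1,T]$, form a compatible set $Z$ with $u'=u^Z$.

**Proof.** (i) Each off-run of $u^Z$ is created by one move or is an unchanged off-run of $u$. Each off-run of $u$ is absorbed by at most one move. This gives additivity and the down time condition. An on-run of $u^Z$ borders at most two windows, so it also occurs when only those moves are applied.

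(ii) Switch off any subset of these windows. Every resulting off-run is an off-run of $u$ or of $u'$. Every on-run is either an on-run of $u$, or borders a chosen window and so contains an on-run of $u'$. The rows are therefore admissible. Subsets of size one and two give the claim. ■

Put $\sigma_t(\mu)=\sum_{i\in J_t}q_i(\mu)-D_t$. Define the *interaction* in hour $t$ by
$$\varphi_t(Z)=\int_{\{\mu>0:\ \sigma_t(\mu)>0\}}\Big(\sum_{v\in Z_t}\min\{q_v(\mu),\sigma_t(\mu)\}-\sigma_t(\mu)\Big)_+d\mu\tag{2}$$
if $\sum_{v\in Z_t}p_v^{\max}\le r_t$, and by $\varphi_t(Z)=\infty$ otherwise. Let $\varphi=\sum_t\varphi_t$.

**Lemma 2** Let $u$ be feasible. On compatible sets of moves with finite savings,
$$s(Z)=\sum_{v\in Z}s(v)-\varphi(Z).$$
Each $\varphi_t$ is nonnegative, nondecreasing and supermodular, and vanishes on single moves.

**Proof.** Start-up costs add by Lemma 1, and the moves in $Z_t$ belong to distinct units. Apply (1). Where $\sigma_t\le0$, the change in the integrand is additive over $Z_t$. Where $\sigma_t>0$, it exceeds the sum of the individual changes by
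$$\Big(\sum q_v-\sigma_t\Big)_+-\sum(q_v-\sigma_t)_+=\Big(\sum\min\{q_v,\sigma_t\}-\sigma_t\Big)_+.$$
This is a nondecreasing convex function of a sum of nonnegative weights, which gives the stated properties. ■

**Lemma 3** Let $X$ be compatible at $u$, with $u^X$ feasible, and let $v$ be available at $u^X$. Then $v$ is available at $u$. Let $X(v)$ consist of the moves in $X$ of the same unit whose windows lie in that of $v$. Then
$$s_{u^X}(v)\le s_u(v)-\sum_{x\in X(v)}s_u(x).\tag{3}$$
If $X(v)$ is empty, then $X+v$ is compatible at $u$.

**Proof.** Apply Lemma 1(ii) to the schedule obtained by applying $X$ and then $v$. It shows that $(X\setminus X(v))+v$ is compatible at $u$.

By Lemma 1(i), the start-up saving of $v$ at $u^X$ equals its start-up saving at $u$ minus those of the moves in $X(v)$. The set $H(v)$ loses exactly the disjoint sets $H(x)$, $x\in X(v)$. In each remaining hour, the cost $f_t(J_t-j)-f_t(J_t)$ of removing the unit $j$ of $v$ has not decreased. This follows from (1) and convexity when the new cost is finite, and is trivial otherwise. Summing gives (3). ■

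In particular, applying moves with nonnegative savings never increases the saving of any move. Both of our methods have the following form.

**Batch decommitment algorithm**

Data: A feasible schedule $u^0$.

Step 0: Find $\Delta$, and stop if $\Delta=0$. Otherwise apply the single-unit decommitment that saves $\Delta$.

Step 1: Add $\varepsilon=\Delta/N^2$ to every $a_{i0}$. From now on, savings refer to these perturbed costs.

Step 2: Apply compatible batches $X$, with $s(X)\ge0$ and $s(v)>0$ for all $v\in X$, until no move saves more than $\varepsilon$. ■

**Lemma 4** At the start of Step 2 all moves save at most $2\Delta$. If the algorithm stops at $u^*$, the following hold for the original costs.

(i) All iterates are feasible, and none costs more than $\Delta/N$ above an earlier one.

(ii) $F(u^*)\le F(u^0)-(1-1/N)\Delta$.

(iii) No feasible $u'\le u^*$ is cheaper than $u^*$. In particular, $u^*$ is terminal.

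**Proof.** The decommitment in Step 0 is a compatible set of moves of one unit. Their savings add, so by optimality each is nonnegative. By Lemma 3, every move afterwards saves at most $\Delta$, and the perturbation adds at most $T\varepsilon\le\Delta$.

The perturbed cost never increases in Step 2. It exceeds the original cost by an amount in $[0,IT\varepsilon]\subseteq[0,\Delta/N]$. This proves (i) and (ii).

The perturbation raises the saving of every available move by at least $\varepsilon$. So at $u^*$ no move has a positive original saving, and (iii) follows from Lemmas 1(ii) and 2. ■

## IV A method for general units

In this section the capacities $p_i^{\max}$ are integers, and we round each $R_t$ up to an integer. Step 2 runs in *phases* $\gamma=2\Delta,\Delta,\Delta/2,\dots$, as long as $\gamma>\varepsilon$. A phase starts with all savings at most $\gamma$ and ends with all savings at most $\gamma/2$. There are $O(\log N)$ phases.

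### IV.1 Selecting a batch

Finding the most profitable subset of a set of moves is hard. It is enough for us to approximate the amount by which it falls short of the sum of the individual savings.

**Lemma 5** Let $Q$ be a set of moves with savings in $(\gamma/4,\gamma]$. In expected time $\log^{O(1)}(N\Lambda)$ one can find a compatible $X\subseteq Q$ with $s(X)\ge0$ and
$$\sum_{v\in Q}s(v)-s(X)\le\beta_0V,\qquad V:=\sum_{v\in Q}s(v)-\max_{Z\subseteq Q\text{ compatible}}s(Z),$$
where $\beta_0=O(\log(N\Lambda))$ and $\beta_0\ge1$.

**Proof.** We first make $\varphi$ finite. Let $\bar\mu=\max_iC_i'(p_i^{\max})$. For any $Z\subseteq Q$, let $\psi(Z)$ be the sum over $t$ of the integrals (2), restricted to $\mu<\bar\mu$, plus
$$N\gamma\Big[\sum_t\Big(\sum_{v\in Z_t}p_v^{\max}-r_t\Big)_++\#\{\text{incompatible pairs in }Z\}\Big].$$
This function is nondecreasing and supermodular, with $\psi(\emptyset)=0$. If $Z$ is compatible and $u^Z$ is feasible, the integrands vanish for $\mu>\bar\mu$, so $\psi(Z)=\varphi(Z)$. Otherwise integrality gives $\psi(Z)\ge N\gamma$.

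Write $m_X(v)=\psi(X)-\psi(X-v)$. Since $\bar\mu\le\Lambda\Delta\le\Lambda N^2\gamma$, all these marginals are at most $2N^3\Lambda^2\gamma$. They can only decrease when $X$ shrinks.

Start with $X=Q$. Let $\theta$ run downward through the numbers $2^i\gamma/8$, from the first that is at least $N^3\Lambda^2\gamma$ to $\gamma/8$. For each $\theta$, repeat the following pass until $U=\{v\in X:m_X(v)>\theta\}$ is empty.

> Order $U$ at random as $v_1,v_2,\dots$. Call position $i$ *good* if the marginal of $v_i$ in $X\setminus\{v_1,\dots,v_{i-1}\}$ exceeds $\theta$, and *bad* otherwise. Remove from $X$ the longest prefix in which at least half the positions are good.

*Time.* All positions are tested in parallel. Let $i^*$ be the first $i$ such that removing $v_1,\dots,v_i$ leaves fewer than $7|U|/8$ moves with marginal above $\theta$. Given the past, each position $i\le i^*$ is good with probability at least $7/8$. Hence $7^{\#\text{bad}-\#\text{good}}$, stopped at $i^*$, is a nonnegative supermartingale starting at $1$. It reaches $7$ with probability at most $1/7$. So with probability at least $6/7$ the removed prefix has length at least $i^*$, and $|U|$ shrinks by a factor $7/8$. Each $\theta$ therefore needs $O(\log N)$ passes in expectation.

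*Quality.* Let $Z^*$ attain the maximum in $V$. Then $V\ge\varphi(Z^*)+\gamma|Q\setminus Z^*|/4$. When threshold $\theta$ begins, all marginals are at most $2\theta$, so
$$\psi(X)\le\psi(X\cap Z^*)+\sum_{v\in X\setminus Z^*}m_X(v)\le\varphi(Z^*)+2\theta|Q\setminus Z^*|\le\frac{8\theta}{\gamma}V.$$
A pass that removes $n$ moves lowers $\psi$ by at least $n\theta/2$. So each threshold removes at most $16V/\gamma$ moves, whose savings total at most $16V$.

At the end all marginals are at most $\gamma/8$, and the same inequality gives $\psi(X)\le V$. Also $\psi(X)\le\sum_{v\in X}m_X(v)\le\gamma|X|/8<N\gamma$. Thus $X$ is compatible, $u^X$ is feasible and $s(X)\ge0$. Finally,
$$\sum_{v\in Q}s(v)-s(X)=\sum_{v\in Q\setminus X}s(v)+\psi(X),$$
and there are $O(\log(N\Lambda))$ thresholds. ■

### IV.2 The algorithm

Put
$$\beta=2\beta_0,\qquad h=\Big\lceil\sqrt{\ln(2N)/\ln\beta}\,\Big\rceil,\qquad K=\lceil(2N)^{1/h}\rceil.$$
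A phase repeats the following *epoch* until no move saves more than $\gamma/2$.

**Epoch**

Step 0: Let $B$ be the set of moves that save more than $\gamma/2$. Record their savings as $b(v)$, and set $\nu\leftarrow h-1$.

Step 1: Choose $k$ uniformly from $\{0,\dots,K-1\}$, and perform Step 2 $k$ times.

Step 2: Draw a sequence $P$ of $K^\nu$ independent uniform elements of $B$. Let $Q$ be the set of moves in $P$ whose current saving exceeds $b(v)/2$. Apply the batch that Lemma 5 selects from $Q$.

Step 3: If $\nu=0$, stop. Otherwise set $\nu\leftarrow\nu-1$ and go to Step 1. ■

The idea is as follows. A very long sample must lose much of its recorded value, because it repeats moves. If a long sample loses value, then so do its shorter pieces when they are processed in turn. After $h$ such reductions the loss is visible on single moves, which means that their savings have fallen.

### IV.3 Convergence analysis

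**Lemma 6** Let $\Phi$ be the sum of all move savings that exceed $\gamma/2$. An epoch multiplies $\Phi$ by at most $1-\frac12\beta^{-h}$ in expectation.

**Proof.** For a sequence $P$ in $B$, let $b(P)$ be the sum of $b$ over $P$, with multiplicity. Define the *loss*
$$\ell_u(P)=b(P)-\max_Zs_u(Z),$$
where $Z$ ranges over the compatible sets of moves occurring in $P$. By Lemma 3, $s_u(v)\le b(v)$ throughout the epoch.

We first show that the batch $X$ of Step 2 satisfies
$$b(P)-s_u(X)\le\beta\,\ell_u(P).\tag{4}$$
Let $Z^*$ attain the maximum. Moves $v\in Z^*\setminus Q$ have $s(v)\le b(v)-s(v)$. By Lemma 2,
$$s(Z^*)-s(Z^*\cap Q)\le\sum_{v\in Z^*\setminus Q}s(v)\le\sum_{v\in Z^*}(b(v)-s(v))\le\ell_u(P).$$
Hence $b(P)-\max_{Z\subseteq Q}s(Z)\le2\ell_u(P)$. The left side is $V$ plus the nonnegative number $b(P)-\sum_{v\in Q}s(v)$. Lemma 5 now gives (4).

Let $\bar b$ be the mean of $b$ on $B$. Define
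$$\bar\ell_\nu(u)=\frac{\mathbb E\,\ell_u(P)}{K^\nu\bar b},$$
where $P$ is a fresh sample of length $K^\nu$. Let $u_{(h)}$ be the schedule at the start of the epoch, and $u_{(\nu)}$ the schedule after level $\nu$. We claim that
$$\mathbb E\,\bar\ell_\nu(u_{(\nu)})\ge\beta^{-1}\,\mathbb E\,\bar\ell_{\nu+1}(u_{(\nu+1)}).\tag{5}$$

Imagine performing Step 2 all $K$ times at level $\nu$. This gives samples $P_1,\dots,P_K$, batches $X_1,\dots,X_K$ and schedules $y_0=u_{(\nu+1)},y_1,\dots,y_K$. By Lemma 1(ii), $y_K=y_0^Z$ for a compatible set $Z$ made of the new off-runs of $y_K$. Each such run is the window of the last move that changed it, so every move of $Z$ occurs in some $P_i$. Therefore, by (4),
$$\ell_{y_0}(P_1\cdots P_K)\le\sum_{i=1}^K\big(b(P_i)-s_{y_{i-1}}(X_i)\big)\le\beta\sum_{i=1}^K\ell_{y_{i-1}}(P_i).$$
The concatenation $P_1\cdots P_K$ is a sample of length $K^{\nu+1}$ independent of $y_0$. Each $P_i$ is independent of $y_{i-1}$. Also $u_{(\nu)}=y_k$ for an independent uniform $k\in\{0,\dots,K-1\}$. Taking expectations and dividing by $K^{\nu+1}\bar b$ proves (5).

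No compatible subset of $B$ saves more than $|B|\bar b$, and $K^h\ge2N\ge2|B|$. So $\bar\ell_h(u_{(h)})\ge1/2$, and (5) gives $\mathbb E\,\bar\ell_0(u_{(0)})\ge\frac12\beta^{-h}$. On the other hand,
$$\bar\ell_0(u)=1-\frac{\sum_{v\in B}s_u(v)_+}{\sum_{v\in B}b(v)}.$$
The denominator is the old value of $\Phi$. The numerator is at least the new value, since moves outside $B$ still save at most $\gamma/2$. ■

**Theorem 7** Let the capacities be integers. From any feasible schedule, the method reaches a terminal schedule with the guarantees of Lemma 4 in an expected number
$$\log(N\Lambda)\,\exp\Big(O\big(\sqrt{\log N\,\log\log(N\Lambda)}\big)\Big)$$
of iterations. Each takes expected time $\log^{O(1)}(N\Lambda)$ on $N^{O(1)}$ processors. If $\log\Lambda\le\log^{O(1)}N$, then the expected number of iterations and the expected total time are both $\exp(O(\sqrt{\log N\log\log N}))$.

**Proof.** A phase starts with $\Phi\le N\gamma$, and $\Phi>\gamma/2$ until it ends. By Lemma 6 and Markov's inequality, it lasts more than $n$ epochs with probability at most $2N(1-\frac12\beta^{-h})^n$. Its expected length is thus $O(\beta^h\log N)$ epochs, each of at most $hK$ iterations. There are $O(\log N)$ phases.

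Put $E=\exp\sqrt{\ln(2N)\ln\beta}$. Then $\beta^h\le\beta E$ and $K\le E+1$, so the expected total is $O(\beta hE^2\log^2N)$. The samples have polynomial length, since $K^h\le2^{h+1}N$. Lemma 5 bounds the time of an iteration. ■

## V A method for units with positive minimum output

We now drop integrality and assume $p_i^{\min}>0$. Put
$$\kappa=\max_i\frac{p_i^{\max}}{p_i^{\min}},\qquad\rho=\max_{i,j}\frac{p_i^{\max}}{p_j^{\max}},\qquad L=\lceil10\ln N\rceil,\qquad\eta=\frac1{16\max\{\kappa,L\}}.$$
Split the units into $O(\log2\rho)$ classes with capacities in $(w/2,w]$. Step 2 treats the classes one after another. By Lemma 3, a finished class stays finished. From here on all moves belong to one class, so $w/(2\kappa)\le q_v(\mu)\le w$.

A phase now starts with all savings at most $\gamma$. A move is *active* if it saves more than $(1-\eta)\gamma$. The phase ends when no move is active, and then $\gamma\leftarrow(1-\eta)\gamma$. Passing from $2\Delta$ to $\varepsilon$ takes $O(L/\eta)=O(\kappa L^2)$ phases.

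### V.1 Chains and screening

A *chain* is a sequence of moves, each of which is active after its predecessors have been applied. Let $\alpha(u,C)$ be the greatest length of a chain at $u$ within the set $C$. Write $\alpha(u)$ when $C$ contains all moves of the class.

**Lemma 8** Let $X$ be a compatible set of active moves, with $u^X$ feasible.

(i) A move $v$ is active at $u^X$ if and only if $v\notin X$, the set $X+v$ is compatible at $u$, and $s(v)-[\varphi(X+v)-\varphi(X)]>(1-\eta)\gamma$.

(ii) A chain $Z$ is compatible, and $\varphi(Z)\le\eta\gamma|Z|$. Also $\alpha(u,C\cup C')\le\alpha(u,C)+\alpha(u,C')$.

(iii) If $Y\subseteq X$ is a chain at $u$, possibly empty, and $Z$ is a chain at $u^X$, then $Y$ followed by $Z$ is a chain at $u$.

**Proof.** If $X(v)\ne\emptyset$, then (3) gives $s_{u^X}(v)<\eta\gamma$, so $v$ is not active. Lemmas 2 and 3 now give (i).

By induction, a chain is a compatible sequence in which each move satisfies the inequality in (i) relative to its predecessors. Each move therefore adds less than $\eta\gamma$ to $\varphi$. By supermodularity, the inequality survives the deletion of predecessors. So subsequences of chains are chains, which proves (ii). Deleting $X\setminus Y$ in the same way proves (iii). ■

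For real $m\ge1$, let $c_t(m)=\infty$ if $r_t<mw$, and otherwise let
$$c_t(m)=\int_{\{\mu>0:\ 0<\sigma_t(\mu)<mw\}}\min\{w,\sigma_t(\mu)\}\,d\mu.$$
This function is nondecreasing in $m$.

**Lemma 9** Let $Z$ be a compatible set of active moves.

(i) If $1\le|Z_t|\le m$, then $\varphi_t(Z)\le|Z_t|\,c_t(m)$.

(ii) For every finite $y\in[0,c_t(m)]$, we have $\varphi_t(Z)\ge y\,(|Z_t|/(2\kappa)-m)$.

**Proof.** (i) We may assume $r_t\ge mw$, so (2) applies. Its integrand vanishes where $\sigma_t\ge mw$, and is at most $|Z_t|\min\{w,\sigma_t\}$ elsewhere.

(ii) We may assume $|Z_t|>2\kappa m$. If $r_t<mw$, the removed capacity exceeds $r_t$ and $\varphi_t(Z)=\infty$. Otherwise consider the prices with $0<\sigma_t<mw$. There $\min\{q_v,\sigma_t\}\ge\min\{w,\sigma_t\}/(2\kappa)$ and $\sigma_t\le m\min\{w,\sigma_t\}$. Insert these bounds in (2). ■

Let $B$ be a set of active moves, let $k<|B|$, and put $\pi=k/|B|$. For $C\subseteq B$, define $\hat c_t(C)=c_t(3\pi|C_t|)$ if $\pi|C_t|>L$, and $\hat c_t(C)=0$ otherwise.

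To *screen* $B$, set $B^0=B$ and compute, for $i=0,\dots,\lceil\log_2T\rceil$,
$$y_t^i=\min\Big\{\frac{2^i\gamma}{2T},\ \hat c_t(B^i)\Big\},\qquad B^{i+1}=\Big\{v\in B^i:\sum_{t\in H(v)}y_t^i\le\frac\gamma4\Big\}.$$
Let $B'$ be the last set.

**Lemma 10** Every $v\in B'$ satisfies $\sum_{t\in H(v)}\hat c_t(B')\le\gamma/4$. Moreover, $\alpha(u,B\setminus B')\le24\kappa Lk$.

**Proof.** In the last step the cap $2^i\gamma/(2T)$ exceeds $\gamma/4$, so it is not attained in any hour of a surviving move. Monotonicity of $\hat c_t$ gives the first claim.

Every $v\in B^i$ has $\sum_{t\in H(v)}y_t^i\le\gamma/2$. This is clear for $i=0$, and follows from $y_t^i\le2y_t^{i-1}$ for $i>0$. Let $Z$ be a chain in $B^i\setminus B^{i+1}$. Lemmas 8(ii) and 9(ii) give
$$\eta\gamma|Z|\ge\varphi(Z)\ge\sum_ty_t^i\Big(\frac{|Z_t|}{2\kappa}-3\pi|B_t^i|\Big)\ge\frac{\gamma|Z|}{8\kappa}-\frac{3k\gamma}2.$$
Since $\eta\le1/(16\kappa)$, we get $|Z|\le24\kappa k$. There are at most $L$ values of $i$, and $\alpha$ is subadditive. ■

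### V.2 The algorithm

A set of vertices of a hypergraph is *independent* if it contains no edge. A phase runs the following stage for $k=N,N/2,N/4,\dots$, as long as $k\ge384L^3$. It then applies active moves one at a time until none is left.

**Stage $k$**

Step 0: Let $B$ be the set of active moves.

Step 1: If $|B|\le k$, stop. Otherwise screen $B$. If $|B'|<|B|/2$, set $B\leftarrow B'$ and repeat Step 1.

Step 2: Form $P$ by taking each move of $B'$ independently with probability $\pi$. Call hour $t$ *light* if $\pi|B'_t|\le L$. For each light hour, draw an independent exponential variable $\theta_t$ with mean $\gamma/(4L)$.

Step 3: Form a hypergraph on $P$. Its edges are the incompatible pairs and, for each light $t$, the compatible sets $Z\subseteq P_t$ with $\varphi_t(Z)>\theta_t$. Find a maximal independent set $X$.

Step 4: Apply $X$, delete from $B$ the moves that are no longer active, and go to Step 1. ■

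The sample is discarded and drawn again if some light hour has $|P_t|>3L$, or if $s(X)\le0$. Thus every hypergraph that is built has at most $N^2+T2^{3L}=N^{O(1)}$ edges.

### V.3 Convergence analysis

**Lemma 11** With probability at least $1-N^{-3}$, a sample is not discarded and one of the following holds.

(a) At least $|B|/(384L^2)$ moves of $B$ become inactive.

(b) $\alpha(u)$ falls by at least $k/(384L^3)$.

**Proof.** We use the following form of Chernoff's bound. A sum of independent variables in $[0,d]$ with total mean $M$ exceeds $2M+dx$ with probability at most $e^{-x}$.

For a compatible $Y\subseteq B'$ with $u^Y$ feasible, let $G(Y)$ be the set of moves of $B'$ that are inactive at $u^Y$. There are at most $N^n$ such sets $Y$ of size $n$. Union bounds show that, except with probability $N^{-3}/2$,
$$|P|\ge k/4,\qquad|P_t|\le2\pi|B'_t|+L\quad\text{for all }t,\tag{6}$$
$$|P\cap G(Y)|\le2\pi|G(Y)|+L(|Y|+1)\quad\text{for all }Y.\tag{7}$$
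The first inequality is the lower tail bound for a binomial variable of mean at least $k/2$.

Fix such a $P$, and consider the variables $\theta_t$. A compatible set $Z$ is independent with probability $\exp(-(4L/\gamma)\sum_{t\text{ light}}\varphi_t(Z))$. So, except with probability $\sum_{n\ge1}N^ne^{-Ln}$,
$$\sum_{t\text{ light}}\varphi_t(Z)\le\gamma|Z|/4\quad\text{for every independent }Z.\tag{8}$$

For $Y\subseteq P$ as above and light $t$, let $n_t(Y)$ count the moves $v\in P_t\setminus G(Y)$ with $\varphi_t(Y)\le\theta_t<\varphi_t(Y+v)$. These counts are independent over $t$ and are at most $3L$. Each such $v$ has $\varphi(Y+v)-\varphi(Y)<\eta\gamma$ by Lemma 8(i), and the density of $\theta_t$ is at most $4L/\gamma$. So their total mean is at most $4L\eta|P|\le|P|/4$. Except with probability $\sum_{n\ge0}N^ne^{-L(n+1)}$,
$$\sum_{t\text{ light}}n_t(Y)\le|P|/2+3L^2(|Y|+1)\quad\text{for all }Y.\tag{9}$$
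The exceptional probabilities total less than $N^{-3}$. Assume (6)–(9).

The set $X$ is nonempty, since single moves are independent. In an hour that is not light, $|X_t|\le3\pi|B'_t|$. By Lemmas 9(i) and 10, these hours contribute at most $\gamma|X|/4$ to $\varphi(X)$. With (8), we get $s(X)\ge(\frac12-\eta)\gamma|X|>0$. So the sample is not discarded.

*Case 1: $|X|+1\le k/(48L^2)$.* By maximality, every move in $P\setminus G(X)$ is counted by some $n_t(X)$. So (6) and (9) give $|P\cap G(X)|\ge k/8-k/16=k/16$. Then (7) gives $2\pi|G(X)|\ge k/24$, that is, $|G(X)|\ge|B|/48$. Thus (a) holds.

*Case 2: $|X|+1>k/(48L^2)$.* Then $|X|\ge k/(96L^2)$. Let $Y$ be a chain within $X$ that cannot be extended within $X$. Then $X\subseteq P\cap G(Y)$, and $G(Y)\subseteq G(X)$ by Lemma 8(iii).

If $|Y|+1\le k/(192L^3)$, then (7) gives $2\pi|G(Y)|\ge k/(192L^2)$, and (a) holds. Otherwise $|Y|\ge k/(384L^3)$, and (b) follows from Lemma 8(iii). ■

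**Theorem 12** Let all minimum outputs be positive. From any feasible schedule, the method reaches a terminal schedule with the guarantees of Lemma 4. With probability at least $1-1/N$ it takes
$$O(\kappa^2\log(2\rho)\log^8N)$$
iterations. Each consists of $\log^{O(1)}N$ parallel time and at most one maximal independent set computation in a hypergraph of size $N^{O(1)}$.

**Proof.** Every successful sample switches off at least one of the $IT\le N$ unit-hours. So with probability at least $1-1/N$, the conclusion of Lemma 11 holds for all samples. Assume this, and put $A=25\kappa L^2$.

Stage $k$ ends with $\alpha(u)\le Ak$. Indeed, Step 1 replaces $B$ by $B'$ at most $L$ times, since each replacement halves $|B|$. By Lemma 10, each set dropped in this way has chains of length at most $24\kappa Lk$. By Lemma 8(iii), this remains true later. At the end, every active move lies in one of these sets or among the at most $k$ moves left in $B$. Subadditivity gives the bound.

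Consequently stage $k$ starts with $\alpha(u)\le2Ak$. For the first stage this follows from $\alpha(u)\le N$. So outcome (b) occurs at most $768AL^3$ times in a stage. Outcome (a) occurs $O(L^3)$ times, since it multiplies $|B|$ by at most $1-1/(384L^2)$. A stage thus has $O(\kappa L^5)$ iterations.

After the last stage, $\alpha(u)\le768AL^3$, and each single active move lowers $\alpha(u)$ by at least one. A phase therefore takes $O(\kappa L^6)$ iterations. There are $O(\kappa L^2)$ phases for each of $O(\log2\rho)$ classes.

Whatever the random draws, a phase ends only when no move is active, so Lemma 4 always applies. ■

**Remark** Harris [4, Theorem 1.3] finds a maximal independent set of a hypergraph with $n$ vertices and $m$ edges deterministically, in time $\exp(O(\log(mn)/\log\log(mn)))$ on polynomially many processors. Theorem 12 therefore gives total time $N^{o(1)}$ when $\kappa$ and $\log2\rho$ are $N^{o(1)}$.

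For short horizons there is a direct routine. At most $3LT$ sampled moves meet a light hour, and they can be decided one by one. The other moves conflict only with moves of their own unit, so the units can then be handled in parallel. This takes time polynomial in $T$ and $\log N$. For fixed $T$, $\kappa$ and $\rho$, the whole method runs in time $\log^{O(1)}I$.

## VI Discussion

### VI.1 The role of independent sets

The independent set computation in Theorem 12 cannot be avoided. Recall that maximal independent sets are the complements of minimal sets that meet every edge.

**Proposition 13** Given a hypergraph with $n$ vertices and $m\ge1$ nonempty edges, one can construct in polylogarithmic parallel time an instance with $I=n+1$, $T=3m$, $\kappa=2$, $\rho=2n$ and two-valued start-up costs, having the following property. In every terminal $u\le u^0$ with $F(u)\le F(u^0)$, the vertices whose units are never on form a maximal independent set.

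**Proof.** All minimum up and down times are $1$, and $D_t=2n$. Put $R_t=2n+1$ in the hours $3k-2$, and $R_t=2n$ in the others. A base unit has range $[n,2n]$ and fuel cost $p$. It is on throughout, and cannot be switched off.

The unit of vertex $i$ has fixed output $1$, no fuel cost, and initial down time $4$. Its start-up is free after at most three hours off, and costs $m+1/(n+1)$ otherwise. For each edge $e_k$, the schedule $u^0$ has this unit on in hour $3k-2$ if $i\in e_k$, and in hour $3k-1$ if not.

Each on-hour of a vertex unit saves $1$ in fuel, and the gaps between its on-hours in $u^0$ are at most three hours long. Relative to running the base unit alone, a vertex unit therefore adds $1/(n+1)$ to the cost if it keeps all its hours. It adds $0$ if it keeps none, and more than $1$ otherwise.

In $u^0$ these contributions total less than $1$. So in $u$ every vertex unit keeps all its hours or none. The reserve requirement says that the retained vertices meet every edge, and terminality says that none of them is redundant. ■

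Thus, for general start-up costs, bounded $\kappa$ and polynomial $\rho$, decommitment and hypergraph maximal independent set have the same randomized parallel complexity, up to polylogarithmic factors and a polynomial change of size. The instances above are well scaled whenever $\Delta>0$. The bound of [4] for this special case is larger than that of Theorem 7, so Theorem 7 does not follow from it.

### VI.2 Limits of the results

The method of [12] is deterministic, lowers the cost strictly in every iteration, and has a bound free of numerical parameters. Our methods are randomized, allow the small increase in Lemma 4(i), and depend on $\Lambda$ or on $\kappa$ and $\rho$. They also do more total work. The bounds are asymptotic and do not beat $I$ at the system sizes tested in [12]. We report no numerical tests.

As in [12], a terminal schedule need not be globally optimal. Different methods may also stop at different terminal schedules.

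## VII Conclusions

The linear iteration bound for unit decommitment comes from changing one unit at a time, and is not forced by the stopping rule. Without ramp or network limits, random batches meet that rule in subpolynomially many iterations on well-scaled instances. With bounded output ratios and polynomially related capacities, polylogarithmically many iterations suffice, each using at most one independent set computation. We have not obtained a subpolynomial bound free of all numerical parameters, or an extension to ramp constraints.

## References

[1] I. O. Bercea, N. Goyal, D. G. Harris and A. Srinivasan, "On computing maximal independent sets of hypergraphs in parallel," *Proc. SPAA*, pp. 42-50, 2014.

[2] Y. Chen, T. Dey and A. Kuhnle, "Best of both worlds: practical and theoretically optimal submodular maximization in parallel," *Proc. NeurIPS*, 2021.

[3] M. Fahrbach, V. Mirrokni and M. Zadimoghaddam, "Submodular maximization with nearly optimal approximation, adaptivity and query complexity," *Proc. SODA*, 2019.

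[4] D. G. Harris, "Derandomized concentration bounds for polynomials, and hypergraph maximal independent set," *Proc. SODA*, 2018; extended version arXiv:1609.06156.

[5] O. Karaca and M. Kamgarpour, "Exploiting weak supermodularity for coalition-proof mechanisms," arXiv:1803.11030, 2018.

[6] R. M. Karp, E. Upfal and A. Wigderson, "The complexity of parallel search," *J. Computer and System Sciences*, vol. 36, no. 2, pp. 225-253, 1988.

[7] R. Kumar, B. Moseley, S. Vassilitskii and A. Vattani, "Fast greedy algorithms in MapReduce and streaming," *Proc. SPAA*, 2013.

[8] C. A. Li, R. B. Johnson and A. J. Svoboda, "A new unit commitment method," *IEEE Trans. Power Systems*, vol. 12, no. 1, pp. 113-118, 1997.

[9] M. Luby and N. Nisan, "A parallel approximation algorithm for positive linear programming," *Proc. STOC*, 1993.

[10] S. Regev, E. J. R. Brody, C. Foltz, E. Tsybina and S. Peles, "Fast relax-and-round unit commitment with economic horizons," arXiv:2603.15934, 2026.

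[11] C. L. Tseng, C. A. Li and S. S. Oren, "Solving the unit commitment problem by a unit decommitment method," *J. Optimization Theory and Applications*, vol. 105, no. 3, pp. 707-730, 2000.

[12] C. L. Tseng, S. S. Oren, A. J. Svoboda and R. B. Johnson, "A unit decommitment method in power system scheduling," Memorandum UCB/ERL/IGCT M96/31, University of California, Berkeley, 1996.

[13] L. A. Wolsey, "An analysis of the greedy algorithm for the submodular set covering problem," *Combinatorica*, vol. 2, no. 4, pp. 385-393, 1982.
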